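# A Short Proof for Greedy Ridesharing with Autonomous Vehicles and a Report-Independent Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridesharing service should give riders no reason to lie or to leave, pay for its own fuel, and run in polynomial time. Iwase, Stein and Gerding (2021) state that their mechanism GARS-NIR meets all four requirements. We give a short, self-contained proof, in which truthfulness and individual rationality are read off one identity. We assume that vehicles are autonomous, and that the mechanism's admission test is imposed for all possible reports rather than only the submitted ones. Three-rider examples show that neither assumption can be dropped, so the theorem is false in its literal reading. Running time is counted with the report-independent parameters given, and conservative values for these can also be computed in polynomial time.

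## 1 Introduction

Sharing a vehicle saves fuel but makes some riders wait. Only the riders know what waiting costs them, so an operator needs both a routing rule and prices that elicit this information.

Two lines of work are relevant. The first concerns routing, where time-expanded networks [Ford and Fulkerson, 1958] are a standard tool, including for rides with transfers [Masoud and Jayakrishnan, 2017]. The second concerns incentives. Myerson [1981] and Archer and Tardos [2001] characterise truthfulness for single-parameter agents, and Schwarzstein and Schouery [2020] give truthful, budget balanced auctions for a single driver.

Iwase, Stein and Gerding [2021], henceforth ISG, combine the two lines for a fleet of vehicles. Their main result (Theorem 2) says that GARS-NIR is dominant-strategy incentive compatible (DSIC), individually rational (IR), budget balanced (BB) and computable in polynomial time. Their argument is the only one we know. It passes through a characterisation of monotone greedy rules and four lemmas, including a derivation of Myerson's payment by a limit and an area diagram. It asserts without proof that each routing step is tractable, and it does not consider whether a report can change who is admitted.

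Our contributions are as follows:

- We show that the literal statement cannot be proved. DSIC fails if the admission test uses the submitted reports. It also fails if vehicles are not autonomous.
- For autonomous vehicles, a test imposed for all reports, and given parameters, we prove all four properties. The allocation and payment rules are those of ISG. A deletion argument and one identity replace their characterisation and lemmas. With the literal test, the same proof gives every property except DSIC.
- We supply the missing polynomial-time routing step for autonomous vehicles, with any number of transfers.

The termwise comparison of bids that we use is a standard idea from position auctions. In particular, ISG's payment has the form used in the laddered auction of Aggarwal, Goel and Motwani [2006]. That a first stage can spoil a truthful second stage is also known, and motivates the composability condition of Aggarwal and Hartline [2006]. Our main proof invokes no result from any of these papers.

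Section 2 recalls the model. Section 3 describes the mechanism and the counterexamples. Section 4 contains the proof, and Section 5 concludes.

## 2 The Model

### 2.1 The Ridesharing Problem

There are $N$ riders, $K\ge1$ vehicles of capacity $w\ge1$, and times $0,\dots,T$. The roads form a directed graph $(\mathcal V,\mathcal E)$ with a loop at each vertex. The *time-expanded network* has, at step $t$, an arc from $(u,t)$ to $(v,t+1)$ for each $(u,v)\in\mathcal E$. The arc is *waiting* if $u=v$ and *moving* otherwise. A *route* is a path from time $0$ to time $T$.

An *allocation* for a set of riders gives each vehicle $k$ a route starting at its location $O_k^c$, and each of these riders $i$ a route from its origin $O_i^p$ to its destination $D_i^p$. It also assigns seats. At every step, each moving rider has a seat, each seated rider uses the same arc as its vehicle, and each vehicle seats at most $w$ riders. *Autonomous* vehicles may move empty, and non-autonomous ones may not. Riders outside the set take taxis.

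Let $T_i$ be the first time at which rider $i$ reaches $D_i^p$, and let $T_i^0\le T$ be the distance from $O_i^p$ to $D_i^p$. Thus $T_i\ge T_i^0$. The fuel cost $c_F$ is $\beta$ times the number of vehicle moves. A taxi charges $\alpha+\beta$ per unit of distance.

### 2.2 Mechanism Design Formulation

Rider $i$ has a private value of time $\gamma_i\in[0,\gamma_{\max}]$, where $\gamma_{\max}>0$. A mechanism maps reported values to an allocation and payments $x_i$. The *total cost* of an allocated rider is $\gamma_iT_i+x_i$. A taxi user pays the mechanism nothing and has total cost
$$c_i^0=(\alpha+\beta+\gamma_i)T_i^0 .$$

The required properties are the following, whatever the other riders report:

- **DSIC:** reporting $\gamma_i$ minimises the total cost of rider $i$.
- **IR:** a truthful rider $i$ has total cost at most $c_i^0$.
- **BB:** $\sum_i x_i\ge c_F$.

As in ISG, an allocation lists the seats at every step, so $T$ counts towards the size of an instance.

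## 3 The Greedy Mechanism

### 3.1 Allocation, Payments and Filter

GARS-NIR first chooses a set $S$ of admitted riders and then serves them. We describe the service first.

**Allocation.** Sort $S$ by decreasing report, breaking ties by index, and *insert* the riders one at a time. An insertion gives the new rider the earliest possible arrival while keeping the routes and seats of all earlier riders. Empty vehicles may be rerouted. If an insertion is impossible, that rider and all later ones have arrival time $\infty$.

ISG write this step as minimising a sum in which only $\gamma_iT_i$ varies. We minimise $T_i$ even when the report is $0$, and choose among optimal insertions by a fixed rule that ignores the reports. The outcome then depends only on the order, as ISG's payment algorithm presumes.

**Payments.** Each nonempty $S$ comes with a given bound $c_{Fub}(S)$ on the fuel cost of every successful greedy run on $S$. This bound is split into report-independent *base payments* $x_i^0(S)$. ISG use a particular proportional split, and we allow any split.

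Fix $i\in S$. List the other riders of $S$ in sorted order, with reports $b_1\ge\dots\ge b_m$. Let $t_j$ be the arrival time of $i$ when it is inserted directly after the first $j$ of them, and put $\delta_j=t_j-t_{j-1}$. For fixed $S$, these numbers do not depend on the report of $i$. If that report places $i$ behind exactly $p$ riders, then
$$T_i=t_p,\qquad x_i=x_i^0(S)+\sum_{j>p}b_j\delta_j . \tag{1}$$
This is the payment computed by ISG's Algorithm 2.

**Filter.** Start with all riders in $S$. Send to a taxi every rider who violates
$$\gamma_{\max}\bigl(\tau_i(S)-T_i^0\bigr)+x_i^0(S)\le(\alpha+\beta)T_i^0, \tag{2}$$
and repeat with the smaller set until nobody does. If $S$ becomes empty, no vehicle moves.

Condition (2) is ISG's condition (12). There, $\tau_i(S)$ is the arrival time of $i$ when it reports $0$, which we take to place it last. This is $t_m$, and it depends on the order of the other riders, which ISG's notation suppresses. We therefore distinguish two tests:

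- The **pointwise test** takes $\tau_i(S)=t_m$ for the submitted reports. This is the literal reading.
- A **uniform test** takes a report-independent parameter $\tau_i(S)$ with $\tau_i(S)\ge t_m$ for all reports. The least such parameter gives exactly ISG's condition, imposed for all reports. Like $c_{Fub}(S)$, it is a bound over all greedy orders.

### 3.2 Two Violations of Truthfulness

Both examples use the two-way road $B-A-C$, with $T=4$, $\beta=1$ and $\gamma_{\max}=6$. Rider 1 travels from $A$ to $B$, rider 2 from $A$ to $C$, and rider 3 from $B$ to $A$. Riders hold seats only while moving and stay put after arriving. The base payments may be any nonnegative split of $c_{Fub}=KT$, including that of ISG.

**Proposition 1.** *With the pointwise test, GARS-NIR is not DSIC, even for autonomous vehicles.*

*Proof.* Take one vehicle at $A$, with $w=1$ and $\alpha=15$. The six orders give only two outcomes:

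| First rider | Vehicle's path | $(T_1,T_2,T_3)$ |
|---|---|---|
| 1 or 3 | $A,B,A,C$ | $(1,3,2)$ |
| 2 | $A,C,A,B,A$ | $(3,1,4)$ |

Test (2) reads $6(\tau_i-1)+x_i^0\le16$, where $0\le x_i^0\le4$. It holds for $\tau_i\le3$ and fails for $\tau_i=4$. So riders 1 and 2 are always admitted, and rider 3 is admitted exactly when rider 1 precedes rider 2.

Let the types be $(3,4,6)$. Under truthful reports, rider 3 is removed and the order is $2,1$. Rider 1 arrives at time $3$ and has total cost at least $9$.

If rider 1 reports $5$, everyone is admitted and the order is $3,1,2$. Rider 1 arrives at time $1$, as it also would in last place, so it pays only its base payment. Its total cost is at most $3+4<9$. ∎

Evaluating (2) with all reports set to $0$ is no remedy. In this instance it admits everyone. With types $(3,6,6)$, rider 3 then has total cost at least $24>22=c_3^0$, which violates IR.

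**Proposition 2.** *With non-autonomous vehicles, GARS-NIR is not DSIC under either the pointwise test or the least uniform test.*

*Proof.* Take one vehicle at $A$ and one at $B$, with $w=2$ and $\alpha=25$. The earlier of riders 1 and 2 leaves $A$ at once and arrives at time $1$. There are two cases.

- If rider 3 is not last, it brings the second vehicle to $A$ at time $1$. The later of riders 1 and 2 takes this vehicle and arrives at time $2$.
- If rider 3 is last, the later of riders 1 and 2 must ride along with the earlier one and drive back, arriving at time $3$. Rider 3 can then use the idle vehicle (order $2,1,3$) or join rider 2 (order $1,2,3$).

All arrival times are at most $3$ and all base payments at most $8$, so everyone passes (2).

Let the types be $(5,6,4)$. For rider 1 we have $t_1=3$ and $t_2=2$. By (1), its truthful total cost is $15+x_1^0-4$. Reporting $3$ lowers this to $10+x_1^0$. ∎

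## 4 Proof of the Four Properties

We need two facts about insertion. The first is that an extra predecessor never helps.

**Lemma 1.** *With autonomous vehicles, $t_0\le t_1\le\dots\le t_m$.*

*Proof.* Suppose $t_j<\infty$, and take the allocation that defines it. Delete the $j$-th predecessor of $i$, leaving all vehicle routes unchanged. What remains keeps the routes and seats of the first $j-1$ riders and delivers $i$ at time $t_j$. It is thus a candidate for the insertion that defines $t_{j-1}$. ∎

The second fact is needed only for the running time. It holds because seats that are available separately along a route are also available together.

**Lemma 2.** *With autonomous vehicles, an insertion can be computed, or found impossible, in polynomial time.*

*Proof.* An arc is *booked* on vehicle $k$ if an earlier rider is seated in $k$ on that arc. A route for $k$ is *admissible* if it starts at $O_k^c$ and contains every arc booked on $k$. Let $H_k$ be the set of arcs lying on admissible routes. To compute it, delete the other arcs at each booked step, then search forwards from $(O_k^c,0)$ and backwards from time $T$.

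Call an arc *open* if it is waiting, or if it lies in $H_k$ for some vehicle $k$ with a free seat at that step. The new rider $i$ can use only open arcs. Search along open arcs from $(O_i^p,0)$ for the earliest node $(D_i^p,t)$. If there is none, the insertion is impossible. Otherwise, extend the path found to a route $P$ by waiting.

It remains to realise $P$. We claim that each vehicle $k$ has one admissible route containing all the arcs $e_1,\dots,e_s$ of $P\cap H_k$, listed in time order. This is clear for $s\le1$. Inductively, take admissible routes $R$ through $e_1,\dots,e_r$ and $R'$ through $e_{r+1}$.

- If $k$ has a booked arc at a step strictly between those of $e_r$ and $e_{r+1}$, both routes contain it. Switch from $R$ to $R'$ there.
- Otherwise, follow $R$ to the end of $e_r$, then $P$ to the start of $e_{r+1}$, and then $R'$.

Either way, we obtain an admissible route through $e_1,\dots,e_{r+1}$, which proves the claim. Give every vehicle such a route. On each moving arc of $P$, seat $i$ in a vehicle that makes the arc open. ∎

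We can now prove the main result. The running time refers to the insertions produced by Lemma 2, while the other claims hold for every fixed choice among optimal insertions.

**Theorem 1.** *Assume autonomous vehicles. With a uniform test, GARS-NIR is DSIC, IR and BB, and it runs in polynomial time given its report-independent parameters. With the pointwise test the same holds, except that DSIC is guaranteed only against misreports that leave the admitted set unchanged.*

*Proof.* Let $S$ be the admitted set. A rider outside $S$ has total cost exactly $c_i^0$. For $i\in S$, test (2) gives $t_m\le\tau_i(S)<\infty$. By Lemma 1, all $t_j$ are finite and all $\delta_j\ge0$. In particular, the greedy run succeeds. By (1), the total cost of $i$ when placed behind $p$ riders is
$$C(p)=x_i^0(S)+\gamma_it_0+\sum_{j\le p}\gamma_i\delta_j+\sum_{j>p}b_j\delta_j . \tag{3}$$
In words, each delay $\delta_j$ is either endured at rate $\gamma_i$ or bought off at rate $b_j$.

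*DSIC.* A truthful report gives $b_j\ge\gamma_i$ for $j\le p$ and $b_j\le\gamma_i$ for $j>p$. It selects the smaller rate in every term of (3), and so minimises $C$. Hence no rider gains from a misreport that leaves $S$ unchanged. With a uniform test, no misreport changes $S$.

*IR.* As truth minimises $C$, the truthful total cost is at most
$$C(m)=\gamma_iT_i^0+\gamma_i(t_m-T_i^0)+x_i^0(S)\le c_i^0 ,$$
by $T_i^0\le t_m\le\tau_i(S)$ and (2).

*BB.* By (1), $x_i\ge x_i^0(S)$. So the payments sum to at least $c_{Fub}(S)\ge c_F$. If $S$ is empty, there are no payments and no fuel cost.

*Running time.* The filter examines at most $N$ nonempty sets. For each, it looks up the parameters and, under the pointwise test, performs at most $N^2$ insertions. The allocation and all the numbers $t_j$ take $O(N^2)$ further insertions. Lemma 2 completes the proof. ∎

ISG also take $c_{Fub}$ as given. Their split must be treated in the same way, since it is defined through an NP-hard problem (Appendix A). Theorem 1 allows any valid parameters, however, so cruder ones remove the need for given data.

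**Corollary 1.** *With autonomous vehicles, base payments and a uniform test can be chosen so that GARS-NIR is DSIC, IR and BB, and runs in polynomial time including the computation of its parameters.*

*Proof.* Split $c_{Fub}=|\beta|KT$ equally. Let $\Delta$ be the largest distance between two vertices. Put $\tau_i(S)=2\Delta|S|$ if this is at most $T$, and $\tau_i(S)=\infty$ otherwise.

To check the finite bound, suppose that the first $s-1$ riders have arrived by time $2\Delta(s-1)$. Under Lemma 2 they hold no seats afterwards, so any vehicle can fetch and deliver the next rider by time $2\Delta s$. The bound follows by induction, and Theorem 1 applies. ∎

## 5 Conclusions

For autonomous vehicles and a uniform test, the economic guarantees of GARS-NIR come from two observations. Deleting a predecessor leaves a valid allocation, and a truthful rider bears every delay at the cheaper of two rates. Polynomial time, given the parameters, comes from a graph search. The counterexamples show that neither assumption can simply be omitted.

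A uniform test may reject riders whom the pointwise test accepts, and the parameters of Corollary 1 may reject everyone. We therefore make no claim about social cost or about ISG's experimental figures. Finding sharper parameters in polynomial time, and treating non-autonomous vehicles, are natural next steps.

## Appendix A: NP-hardness of the Problem Behind the Original Split

This appendix is not used in the proof of Theorem 1. ISG's split is computed from the arrival times of a taxi-free allocation that minimises $\sum_i(T_i-T_i^0)$, or equivalently $\sum_iT_i$.

**Proposition 3.** *Computing these arrival times is NP-hard, even with one autonomous vehicle.*

*Proof.* It is NP-complete to decide whether a connected graph on $n$ vertices has a Hamiltonian path starting at a given vertex $s$ [Garey and Johnson, 1979]. Replace each vertex $v$ by a road $v^-\to v^+$ with one rider who needs that road. Replace each edge $uv$ by roads $u^+\to v^-$ and $v^+\to u^-$. Add loops, put one vehicle at $s^-$, and take $T=2n^2$, which suffices to serve everyone.

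The first arrival is at time at least $1$, and successive arrivals are at least two steps apart. Hence $\sum_iT_i\ge1+3+\dots+(2n-1)=n^2$. Equality holds exactly when the vehicle delivers a new rider at each of the times $1,3,\dots,2n-1$. This is possible exactly when the graph has a Hamiltonian path from $s$. ∎
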